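# Sharp level repulsion for invariant sums of random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real symmetric ($\beta=1$) and complex hermitian ($\beta=2$) ensembles $S=\sum_{i=1}^M U_iD_iU_i^*$ of Burda, Livan and Vivo. Here $M\ge2$, the $U_i$ are independent $N\times N$ Haar matrices, and the diagonal matrices $D_i$ have independent entries. If the entries have densities bounded by $L$ and $N\ge100k^2$, we prove that the $k$-point correlation function is at most $C_k(LN)^k\prod_{a<b}\min\{1,LN|x_a-x_b|\}^\beta$, at all energies and all separations. For large $N$, a bound of the same form holds for deterministic $D_i$ whose spectra are not too concentrated. We then fix $N,M\ge2$ and take bounded, rapidly decaying densities that are bounded below on some interval. We determine every spacing density near zero up to constant factors: it has the Wigner–Dyson order $s^\beta$ exactly when $(M-1)(N-1)>\beta$. Under the same assumptions, the joint density of eigenvalues is bounded by a multiple of the Vandermonde factor exactly when $M>1+\beta N/2$.

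## I. Foreword

Take two diagonal matrices with independent Gaussian entries, rotate one by a Haar unitary matrix, and add them. For $N=2$ the density of the spacing $s$ vanishes linearly [1], whereas in the GUE it vanishes quadratically. At which size does the quadratic law take over?

The answer is $N=4$, after an intermediate law $s^2\ln(1/s)$ at $N=3$.

## II. Introduction

In the classical invariant ensembles, level repulsion can be read off the joint probability density (jpd) of eigenvalues. It contains the factor $|\Delta(\nu)|^\beta$, where $\Delta(\nu)=\prod_{a<b}(\nu_b-\nu_a)$ [2]. Burda, Livan and Vivo [1] asked how repulsion arises in a sum of invariant matrices that have none themselves. Their model is

$$S=\sum_{i=1}^M A_i,\qquad A_i=U_iD_iU_i^*,\qquad D_i=\mathrm{diag}(\lambda^{(i)}_1,\dots,\lambda^{(i)}_N).\tag{1}$$

The $U_i$ are Haar orthogonal ($\beta=1$) or Haar unitary ($\beta=2$), each $\lambda^{(i)}_j$ has density $p^{(i)}$, and all these variables are independent.

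They obtained an integral formula for the unitary jpd. They found the small-spacing behavior for $N=M=2$, and for $N=2$ and all $M$ in the unitary Gaussian case. They also conjectured that the classical local statistics return as $N\to\infty$. We extend their repulsion laws to all $N$ and $M$, and prove an upper bound of the classical form that is uniform for large $N$.

Let $\nu_1\le\dots\le\nu_N$ be the eigenvalues of $S$. The correlation functions are defined by

$$\mathbb E\sum_\alpha f(\nu_\alpha)=\int_{\mathbb R^k}f(x)R_k(x)\,dx,$$

where $\alpha$ runs over ordered $k$-tuples of distinct indices and $\nu_\alpha=(\nu_{\alpha_1},\dots,\nu_{\alpha_k})$. The jpd is $\mathcal P=R_N/N!$. Bounds on densities include their existence and hold almost everywhere. We write $\mathcal H_N$ for the real symmetric or complex hermitian matrices, according to $\beta$. The operator norm is $\|\cdot\|$ and the Hilbert–Schmidt norm is $\|\cdot\|_2$.

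### A. $N\gg1$

**Theorem 1.** *Let $M\ge2$, $k\ge1$ and $N\ge100k^2$, and suppose that $p^{(1)},p^{(2)}\le L$. Then, on all of $\mathbb R^k$,*

$$R_k(x)\le C_k\,(LN)^k\prod_{a<b}\min\{1,LN|x_a-x_b|\}^\beta,\tag{2}$$

*where $C_k$ depends only on $k$.*

No moments or smoothness are assumed, and the energies need not lie in the bulk. Integrating (2) gives, for every interval $I$,

$$\mathbb P(I\text{ contains at least }k\text{ eigenvalues})\le C_k\,(LN|I|)^{k+\beta k(k-1)/2}.$$

The case $k=2$ also bounds the probability of a gap smaller than $s$ within $I$ by $C(LN)^{2+\beta}|I|s^{1+\beta}$. In a fixed window, gaps much smaller than $N^{-(2+\beta)/(1+\beta)}$ are therefore unlikely. This is the scale of the smallest gap in the GUE and GOE [3].

The bound is sharp in three respects.

- For fixed $M$ and compactly supported densities, the pigeonhole principle gives at least $cN$ tuples of $k$ eigenvalues with diameter $O(1/N)$. So $C_k$ cannot be replaced by a quantity tending to zero with $N$.
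- The exponent $\beta$ cannot be raised, by (11) below.
- For $M=2$, a restriction $N\ge ck^2$ is necessary, by Theorem 4.

Theorem 1 follows from a result that needs no randomness in the spectra.

**Theorem 2.** *Let $H\in\mathcal H_N$ and the real diagonal matrices $D_1,\dots,D_M$ be deterministic. Let $\ell>0$ and $\gamma,\mu_1,\dots,\mu_M\in(0,1]$. Suppose that every interval of length $\ell$ contains at most $\mu_iN$ entries of $D_i$, and that*

$$\sum_{i=1}^M(1-\mu_i)\ge1+\gamma.$$

*If $N\ge16Mk^2/\gamma$, then $S=H+\sum_iU_iD_iU_i^*$ satisfies (2) with $L=1/\ell$ and a constant depending only on $k,M,\gamma$.*

The threshold $1$ cannot be lowered. Indeed, suppose that $H=0$, that $D_i$ has an entry $c_i$ of multiplicity $\mu_iN$, and that $\sum_i(1-\mu_i)<1$. Then the corresponding eigenspaces intersect, and $\sum_ic_i$ is always an eigenvalue of $S$.

### B. Fixed $N$ and $M$

Call a density *regular* if it is bounded, decays faster than every power, and is bounded below by a positive constant on some interval. The Gaussian and semicircle laws used in [1] are regular. Put

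$$q=(M-1)(N-1).$$

**Theorem 3.** *Let $N,M\ge2$ and let all $p^{(i)}$ be regular. For each $1\le a<N$, the density $p_a$ of $\nu_{a+1}-\nu_a$ satisfies, for small $s>0$,*

$$p_a(s)\asymp\psi(s):=\begin{cases}s^\beta,&q>\beta,\\ s^\beta\ln(1/s),&q=\beta,\\ s^q,&q<\beta.\end{cases}$$

*The implied constants may depend on $N$, $M$ and the densities.*

**Theorem 4.** *Under the same assumptions, let $2\le k\le N$. The ratio $R_k/|\Delta|^\beta$ is bounded if $M>1+\beta k/2$, and unbounded if $q\le\beta k(k-1)/2$. In particular,*

$$\mathcal P(\nu)/|\Delta(\nu)|^\beta\ \text{ is bounded}\iff M>1+\beta N/2.$$

| | $N=2$ | $N=3$ | $N\ge4$ |
|---|---|---|---|
| $M=2$ | $s\ln(1/s)$ ; $s$ | $s$ ; $s^2\ln(1/s)$ | $s$ ; $s^2$ |
| $M=3$ | $s$ ; $s^2\ln(1/s)$ | $s$ ; $s^2$ | $s$ ; $s^2$ |
| $M\ge4$ | $s$ ; $s^2$ | $s$ ; $s^2$ | $s$ ; $s^2$ |

*Table I. Order of the spacing density as $s\to0^+$ for regular densities (orthogonal ; unitary). The cases computed in [1], with their prefactors, lie in the first column.*

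One remark on the limit $M\to\infty$ at $N=2$ is in order. For identically distributed unitary summands of finite variance, the traceless part of each $A_i$ is an isotropic vector in $\mathbb R^3$. The central limit theorem therefore gives the $\beta=2$ Wigner surmise. The different scaling function in [1] comes from averaging the angle $t$ there with a flat weight in place of the Haar weight $\sin2t$.

### C. Earlier work

For two summands, Bao, Erdős and Schnelli [4] proved the bulk local law on scales above $N^{-1+\varepsilon}$. Che and Landon [5] proved bulk universality for deterministic spectra, one of which must stay close to the quantiles of a continuous density. Bourgade and Huang [6] recently gave a general route to universality through loop equations. Limit theorems of this kind carry additive errors, so they do not give repulsion at arbitrarily small separations for a given $N$. In [5], the repulsion needed in the proof is obtained by adding an exponentially small Gaussian matrix, with $N$-dependent constants.

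The Wegner and Minami estimates [7] hold on all scales and apply to (1), but they give only the Poisson order $(LN|I|)^k$. Aizenman, Peled, Schenker, Shamis and Sodin [8] proved that order for the arbitrarily deformed GOE and GUE. Erdős, Schlein and Yau [9] obtained the exponent $k^2$ in the bulk of smooth hermitian Wigner matrices. We know of no earlier bound for Haar sums with the repulsion exponent and the correct dependence on $N$. The case $k=1$ of Theorem 2 is a finite-$N$ counterpart of Belinschi's boundedness theorem for free convolutions [10]. For fixed size and fixed spectra, the jpd and its singularities are studied in [11].

We borrow several ideas. Perturbing a Haar matrix by small rotations appears in Rudelson and Vershynin [12] and in [5]. Probing a matrix in random directions is used in [8]. The link between critical points of the sum and matrices commuting with the summands is explained in [11], following Vergne. Bounding integrals by counting solutions of polynomial equations is classical in real geometry [13].

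Section III derives the Vandermonde factor from a deterministic inequality. Section IV proves Theorems 1 and 2, and Section V proves Theorem 4. Section VI concludes, and Appendix A proves Theorem 3.

## III. The Vandermonde factor from deformations of bounded rank

Fix a set $\Gamma$ of pairs $(a,b)$ with $1\le a<b\le k$, and put

$$m=k+\beta|\Gamma|\le k^2,\qquad \Delta_\Gamma(x)=\prod_{(a,b)\in\Gamma}|x_a-x_b|.$$

For an orthonormal frame $V=(v_1,\dots,v_k)$ and $X\in\mathcal H_N$, let $\pi_V(X)\in\mathbb R^m$ list the numbers $v_a^*Xv_a$, followed by the $\beta$ real components of $v_a^*Xv_b$ for $(a,b)\in\Gamma$.

Let $S(t)$, $t\in\mathbb R^m$, be a smooth family in $\mathcal H_N$. If the eigenvalues labelled by $\alpha$ are simple, with eigenvectors $V$, define

$$\mathcal J_\alpha(t)=\big|\det\big(\pi_V(\partial_1S),\dots,\pi_V(\partial_mS)\big)\big|.$$

This does not depend on the phases of the eigenvectors. If one of these eigenvalues is multiple, put $\mathcal J_\alpha(t)=0$.

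**Lemma 1.** *Let $S(t)=S_0+K(t)/\chi(t)$, where $K$ is an $\mathcal H_N$-valued polynomial and $\chi$ is a positive polynomial, both of degree at most $r$. Suppose that the ranges of all $K(t)$ lie in one subspace $\mathcal W$ of dimension at most $r$. Then, for measurable $f\ge0$,*

$$\int_{\mathbb R^m}\sum_\alpha f(\nu_\alpha(t))\,\mathcal J_\alpha(t)\,dt\le C(k,r)\int_{\mathbb R^k}f\,\Delta_\Gamma^\beta\,dx.$$

The constant does not depend on $N$ or on the coefficients. We use the Milnor–Thom bound [14]: the real solution set of finitely many polynomial equations of degree at most $D$ in $n$ variables has at most $D(2D-1)^{n-1}$ connected components.

*Proof.* On the open set $\{\mathcal J_\alpha>0\}$, the eigenvalues $x_a=\nu_{\alpha_a}$ and their projections $\Pi_a=v_av_a^*$ are smooth. Differentiating $S\Pi_b=x_b\Pi_b$ gives

$$v_a^*(dS)v_a=dx_a,\qquad v_a^*(dS)v_b=(x_b-x_a)\,v_a^*(d\Pi_b)v_b\quad(a\ne b).$$

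Let $\omega$ be the wedge product of the $n=\beta|\Gamma|$ real components of the forms $v_a^*(d\Pi_b)v_b$, $(a,b)\in\Gamma$. Then

$$\mathcal J_\alpha\,dt=\Delta_\Gamma(x)^\beta\,|dx_1\wedge\dots\wedge dx_k\wedge\omega|.$$

In particular $t\mapsto x$ is a submersion on this set. Its fibers $F_{\alpha,x}$ are $n$-dimensional manifolds, which for fixed $x$ are disjoint for different $\alpha$. By the coarea formula it suffices to prove

$$\sum_\alpha\int_{F_{\alpha,x}}|\omega|\le C(k,r)\tag{3}$$

for almost every $x$. When $n=0$, the integral counts points.

Fix $x$ with no coordinate in the spectrum of $S_0$. The equation $S(t)v_a=x_av_a$ places $v_a$ in

$$\mathcal E=\sum_{b=1}^k(S_0-x_b)^{-1}\mathcal W.$$

This space does not depend on $t$ and has dimension at most $kr$. Take as coordinates the real components of the entries of $\Pi_1,\dots,\Pi_k$ in an orthonormal basis of $\mathcal E$. There are boundedly many coordinates, and each lies in $[-1,1]$. Along the fibers, every factor of $\omega$ is a combination of their differentials with bounded coefficients. Hence

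$$|\omega|\le C\sum_y|dy_1\wedge\dots\wedge dy_n|,$$

where $y$ runs over the choices of $n$ coordinates.

Fix such a choice and $y^0\in[-1,1]^n$. By the area formula, (3) follows if we bound the number of points $t\in\bigcup_\alpha F_{\alpha,x}$ at which $y=y^0$ and $dy$ is nonsingular along the fiber.

Let $\mathcal Z$ be the set of $(t,v_1,\dots,v_k)\in\mathbb R^m\times\mathcal E^k$ satisfying

$$\big(\chi(t)(S_0-x_a)+K(t)\big)v_a=0,\qquad\|v_a\|^2=1\quad(a\le k),\qquad y(v_1v_1^*,\dots,v_kv_k^*)=y^0.$$

The degrees and the number of variables are bounded in terms of $k$ and $r$. So is the number of components of $\mathcal Z$.

Each point $t\in F_{\alpha,x}$ to be counted is isolated in the projection of $\mathcal Z$ to $\mathbb R^m$. Indeed, the $x_a$ are simple eigenvalues of $S(t)$, so any nearby point $t'$ of the projection lies in $F_{\alpha,x}$ and has $y(t')=y^0$. The inverse function theorem then gives $t'=t$. A component of $\mathcal Z$ that has a point above $t$ therefore lies entirely above $t$. Distinct counted points give distinct components, which proves (3). ∎

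## IV. Correlation functions for $N\gg1$

We first work under the assumptions of Theorem 2. Constants depend only on $k,M,\gamma$. By scaling, take $\ell=1$. Replacing $\mu_i$ by $\max\{\mu_i,\gamma/(2M)\}$, we may assume

$$\mu_i\ge\frac{\gamma}{2M},\qquad\sum_i(1-\mu_i)\ge1+\frac\gamma2.$$

### A. Matrices of low rank that almost commute with the summands

We begin by making the spectra bounded. Order the entries of $D_i$, and mark those whose index is a multiple of $\lfloor\mu_iN\rfloor+1$. There are at most $1/\mu_i$ marked points, and an interval avoiding them contains at most $\mu_iN$ entries.

Let $h_i(x)$ be the length of the part of $(-\infty,x]$ within distance $1$ of a marked point. Then $h_i$ is nondecreasing and 1-Lipschitz, with $0\le h_i\le4M/\gamma$. The preimage of an interval of length less than $1$ either avoids the marked points or has length less than $1$. Thus

$$B_i=h_i(A_i)$$

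has at most $\mu_iN$ eigenvalues in any interval of length less than $1$.

For self-adjoint $A$ and Lipschitz $h$, writing entries in an eigenbasis of $A$ shows that

$$\|[h(A),Y]\|_2\le\mathrm{Lip}(h)\,\|[A,Y]\|_2.\tag{4}$$

Define

$$\kappa=\min\Big\{1,\ \min_Y\Big(\sum_i\|[B_i,Y]\|_2^2\Big)^{1/2}\Big\},$$

where $Y\in\mathcal H_N$ has rank at most $k+1$ and $\|Y\|_2=1$.

**Lemma 2.** *For all $\delta>0$, we have $\mathbb P(\kappa\le\delta)\le C\delta^{2k^2+1}$. Moreover, $S$ almost surely has simple spectrum.*

*Proof.* Suppose that $\kappa\le\delta<1$, with minimizer $Y$. After a change of sign, $Y$ has an eigenvalue at least $(k+1)^{-1/2}$. It also has the eigenvalue $0$. So the nonnegative part of its spectrum has a gap of length at least $(k+1)^{-3/2}$. The spectral projection $Q$ above this gap has rank $j\in[1,k+1]$, and (4) gives $\|[B_i,Q]\|_2\le C\delta$.

Diagonalize the compression of $B_i$ to the range of $Q$. This gives an orthonormal basis $e_{i1},\dots,e_{ij}$ of that range and numbers $c_{il}\in[0,C]$ with

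$$\|(B_i-c_{il})e_{il}\|\le C\delta.\tag{5}$$

These $M$ bases are specified by one $N\times j$ frame and $M$ orthogonal or unitary $j\times j$ matrices. Choose all of these from $\delta$-nets. Then (5) persists with a larger $C$, and the number of possibilities is at most

$$(C/\delta)^{\beta jN+\beta Mj^2}.$$

By (5), $e_{il}$ lies within $C\delta$ of the spectral subspace of $B_i$ for some interval $[n/4,(n+3)/4]$, where the integer $n$ has boundedly many possible values. That subspace is $U_iF_{il}$, where $F_{il}$ is deterministic given $n$ and has dimension at most $\mu_iN$.

A uniform unit vector in $\mathbb R^d$ lies within $\varepsilon$ of a subspace of codimension $p$ with probability at most $2^{d/2}\varepsilon^p$. To see this, enclose the cone over the event in a product of balls of radii $1$ and $\varepsilon$, and note that a product of two unit balls lies in a ball of radius $\sqrt2$.

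Fix the net points and the intervals, and reveal the vectors $U_i^*e_{il}$ one at a time. Each is uniform on the unit sphere of a subspace of dimension at least $N-j$. The projection of $F_{il}$ to that subspace has real codimension at least $\beta((1-\mu_i)N-j)$. The union bound thus gives $C^N$ times $\delta$ raised to the power

$$\beta j\Big(\sum_i(1-\mu_i)N-N-2Mj\Big)\ge\beta j\Big(\frac{\gamma N}2-2Mj\Big)\ge\frac{\gamma N}4.$$

Hence $\mathbb P(\kappa\le\delta)\le\min\{1,C\delta\}^{\gamma N/4}$. The first claim follows because $\gamma N/4\ge2k^2+1$.

The number of distinct eigenvalues of $S$ is the rank of $(\mathrm{Tr}\,S^{a+b})_{0\le a,b<N}$. By analyticity, it is almost everywhere maximal on each connected component of the space of $(U_1,\dots,U_M)$. Consider a point where it is maximal and $\kappa>0$.

Suppose that orthonormal eigenvectors $v,v'$ share an eigenvalue, and put $Y=vv^*-v'v'^*$. By (4), $T=[A_i,Y]\ne0$ for some $i$. Rotating $A_i$ by $e^{tT}$ gives $\mathrm{Tr}(Y\dot S)=\mathrm{Tr}\,T^2\ne0$. The compression of $\dot S$ to the eigenspace is therefore not scalar, so the eigenvalue splits. This contradicts maximality. ∎

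### B. Rotations in random planes

Let $Z=ww'^*-w'w^*$, where $(w,w')$ is a uniformly random orthonormal pair. Since $Z^3=-Z$,

$$e^{(2\arctan t)Z}=1+\frac{2tZ+2t^2Z^2}{1+t^2}.$$

Take independent copies $Z_{il}$, $i\le M$, $l\le m$, independent of the $U_i$. Set

$$O_i(t)=e^{(2\arctan t_1)Z_{i1}}\cdots e^{(2\arctan t_m)Z_{im}},\qquad A_i(t)=O_i(t)A_iO_i(t)^*,\qquad S(t)=H+\sum_iA_i(t).$$

Let $\mathcal V_i$ be the span of the $2m$ vectors defining $O_i$. The range of $A_i(t)-A_i$ lies in $\mathcal V_i+A_i\mathcal V_i$. So Lemma 1 applies with $\chi=\prod_l(1+t_l^2)^2$ and $r=4mM$.

For fixed $t$, Haar invariance shows that $(A_i(t))_i$ has the law of $(A_i)_i$ and is independent of $(Z_{il})$. Write $\kappa(t)$ for the corresponding value of $\kappa$.

**Lemma 3.** *For each $t\in[0,1]^m$ and each $\alpha$, almost surely*

$$\mathbb E\big[\mathcal J_\alpha(t)\,\big|\,A_1(t),\dots,A_M(t)\big]\ge c\,(\kappa(t)/N)^m.$$

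*Proof.* We first show that, for skew-adjoint $T$ of rank at most $2k$,

$$\mathbb E|\mathrm{Tr}\,ZT|\ge c\|T\|_2/N.\tag{6}$$

We have $\mathrm{Tr}\,ZT=2\,\mathrm{Re}(w'^*Tw)$. Averaging its modulus over $w'$ gives at least $cN^{-1/2}\|(1-ww^*)Tw\|$. If $P$ projects onto the range of $T$, then

$$\|(1-ww^*)Tw\|^2\ge(1-\|Pw\|^2)\|Tw\|^2.$$

Since $N\ge16k$, Markov's inequality gives $\|Pw\|^2\le1/2$ with probability at least $3/4$. The overlap of $w$ with a top singular vector gives $\|Tw\|\ge cN^{-1/2}\|T\|$ with probability at least $1/2$. Together with $\|T\|\ge\|T\|_2/\sqrt{2k}$, this proves (6).

Now

$$\partial_lS(t)=\frac2{1+t_l^2}\sum_i[\tilde Z_{il},A_i(t)],$$

where $\tilde Z_{il}$ is $Z_{il}$ conjugated by the first $l-1$ factors of $O_i(t)$. The law of $Z$ is invariant under conjugation. By successive conditioning, the $\tilde Z_{il}$ are again independent copies of $Z$. Given $(A_i(t))_i$, the vectors $g_l=\pi_V(\partial_lS)$ are thus independent.

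For a unit vector $\xi\in\mathbb R^m$, write $\xi\cdot\pi_V(X)=\mathrm{Tr}\,XY$. Here $Y\in\mathcal H_N$ has rank at most $k$ and $\|Y\|_2^2\ge1/2$. Then

$$\xi\cdot g_l=\frac2{1+t_l^2}\sum_i\mathrm{Tr}\big(\tilde Z_{il}[A_i(t),Y]\big).$$

The summands are conditionally independent and centered. By Jensen's inequality, (6) and (4), the conditional mean of $|\xi\cdot g_l|$ is at least

$$\frac cN\max_i\|[A_i(t),Y]\|_2\ge\frac{c'\kappa(t)}N.$$

Finally, $\mathcal J_\alpha$ is the product over $l$ of the distance from $g_l$ to the span of $g_1,\dots,g_{l-1}$. That distance is at least $|\xi\cdot g_l|$ for any unit $\xi$ orthogonal to the span. Integrating $g_m,\dots,g_1$ in turn proves the lemma. ∎

### C. Deterministic spectra

*Proof of Theorem 2.* Let $f\ge0$, $\delta\in\{1,\frac12,\frac14,\dots\}$ and $t\in[0,\delta]^m$. Since $\|O_i(t)-1\|\le C\delta$ and $\|B_i\|\le C$, we have $|\kappa(t)-\kappa|\le C\delta$. Invariance in law and Lemma 3 give

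$$
\begin{aligned}
c\Big(\frac\delta N\Big)^m\mathbb E\Big[1_{\{\delta/2<\kappa\le\delta\}}\sum_\alpha f(\nu_\alpha)\Big]
&\le\mathbb E\Big[1_{\{\delta/2<\kappa(t)\le\delta\}}\sum_\alpha f(\nu_\alpha(t))\mathcal J_\alpha(t)\Big]\\
&\le\mathbb E\Big[1_{\{\kappa\le C\delta\}}\sum_\alpha f(\nu_\alpha(t))\mathcal J_\alpha(t)\Big].
\end{aligned}
$$

The last indicator does not depend on $t$. Integrate over $[0,\delta]^m$ and apply Lemma 1 inside the expectation:

$$\mathbb E\Big[1_{\{\delta/2<\kappa\le\delta\}}\sum_\alpha f(\nu_\alpha)\Big]\le CN^m\delta^{-2m}\,\mathbb P(\kappa\le C\delta)\int f\Delta_\Gamma^\beta.$$

By Lemma 2 and $m\le k^2$, the right side is summable over $\delta$, and $\kappa>0$ almost surely. Restoring $\ell$, we obtain

$$R_k(x)\le C(N/\ell)^{k+\beta|\Gamma|}\Delta_\Gamma(x)^\beta\qquad\text{for every }\Gamma.\tag{7}$$

The minimum over the finitely many sets $\Gamma$ is the claimed bound. ∎

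### D. Independent eigenvalues

*Proof of Theorem 1.* Let $n=\lfloor N/3\rfloor$. For $i=1,2$, let $\ell_i$ be the smallest length of an interval containing $n+1$ entries of $D_i$. Choosing these entries and the leftmost among them gives

$$\mathbb P(\ell_i\le u)\le N2^N(Lu)^n\le(CLu)^n.$$

Put $\ell=\frac12\min\{\ell_1,\ell_2\}$. Since $n>k^2$, we have $\mathbb E\,\ell^{-m}\le C_kL^m$ for $m\le k^2$.

Condition on $D_1$, $D_2$ and $H=\sum_{i\ge3}A_i$. Theorem 2 applies to the two remaining summands with $\mu_1=\mu_2=\gamma=1/3$, because $N\ge96k^2$. Average (7), and then minimize over $\Gamma$. ∎

## V. The jpd of eigenvalues at fixed $N$ and $M$

From now on $S$ is given by (1), and constants may depend on $N$, $M$ and the densities.

### A. Reduction to uniform entries

For regular densities, the joint density of the $MN$ entries is at most $C(1+\max|\lambda^{(i)}_j|)^{-MN-1}$. Their law is therefore dominated by

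$$C\sum_{K=1,2,4,\dots}K^{-1}\,\mathrm{Unif}\big([-K,K]^{MN}\big).$$

A dilation by $K\ge1$ replaces $R_k(x)$ by $K^{-k}R_k(x/K)$, and $p_a(s)$ by $K^{-1}p_a(s/K)$. It preserves the upper bounds in Theorems 3 and 4, since $\psi$ increases near zero.

Conversely, the law of the entries dominates a multiple of a uniform law under which all entries of $D_i$ lie in an interval $I_i$, with the $I_i$ of equal length. Shifting each $D_i$ by a scalar only shifts $S$.

It thus suffices to prove Theorems 3 and 4 for entries uniform on $[-1,1]$, which we now assume. By Weyl's integration formula, each $A_i$ has the density

$$g(A)=c\,|\Delta(\mathrm{spec}\,A)|^{-\beta}\,1_{\{\|A\|\le1\}}\tag{8}$$

on $\mathcal H_N$. In particular, $S$ has a density and almost surely has simple spectrum.

### B. Upper bound

Let $u^{(i)}_l$ be the columns of $U_i$. For $J\subset\{1,\dots,N\}$ with $|J|=k$, and eigenvectors $V$ of $S$ labelled by $\alpha$, put

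$$w_{i,J}=\big|\det(u_l^{(i)*}v_a)_{l\in J,\,a\le k}\big|^2,\qquad\tau_{i,J}=|\Delta(\lambda^{(i)}_J)|^\beta\,w_{i,J}^{1+\beta(k-1)/2}.$$

The Cauchy–Binet formula gives $\sum_Jw_{i,J}=1$. Let $\mathcal F_{i,J}$ be generated by all pairs $(\lambda^{(i')}_l,u^{(i')}_l)$ except those with $i'=i$ and $l\in J$.

**Lemma 4.** *For every $\mathcal F_{i,J}$-measurable random function $f\ge0$,*

$$\mathbb E\sum_\alpha f(\nu_\alpha)\,\tau_{i,J}\le C\int\mathbb E[f(x)]\,|\Delta(x)|^\beta dx.\tag{9}$$

*Proof.* Condition on $\mathcal F_{i,J}$. This fixes the span of the $u^{(i)}_l$, $l\in J$. Choose an orthonormal frame $E$ for it. Then $S=S_0+EXE^*$, where $S_0$ is fixed and $X\in\mathcal H_k$ has the $k\times k$ version of the density (8).

Apply Lemma 1 with parameter $X$ and with $\Gamma$ the set of all pairs. The Jacobian is that of $X\mapsto(E^*V)^*X(E^*V)$. By the singular value decomposition, it equals $|\det E^*V|^{2+\beta(k-1)}=w_{i,J}^{1+\beta(k-1)/2}$. The other factor in $\tau_{i,J}$ cancels the singular density of $X$. ∎

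Put $\vartheta_i=\min_J|\Delta(\lambda^{(i)}_J)|$. Choose $i$ maximizing $\vartheta_i$, and then $J$ maximizing $w_{i,J}$. For this choice $\tau_{i,J}\ge c\vartheta_i^\beta$. Hence, for every $\alpha$,

$$1\le C\sum_{i,J}\tau_{i,J}\prod_{i'\ne i}\vartheta_{i'}^{-\beta/(M-1)}.$$

The product is $\mathcal F_{i,J}$-measurable, so (9) gives

$$R_k(x)\le C|\Delta(x)|^\beta\sum_i\prod_{i'\ne i}\mathbb E\,\vartheta_{i'}^{-\beta/(M-1)}.\tag{10}$$

Selberg's integral $\int_{[-1,1]^k}|\Delta|^{-u}$ is finite for $u<2/k$ [2]. The expectations in (10) are therefore finite when $M-1>\beta k/2$. This proves the first assertion of Theorem 4.

### C. Lower bound

Let $B=A_2+\dots+A_M$. Convolution and Weyl's formula give, in both symmetry classes,

$$\mathcal P(\nu)=c\,|\Delta(\nu)|^\beta\,\mathbb E\,g(\mathrm{diag}\,\nu-B).$$

Let $\mathcal G$ be the event that all entries of $D_2,\dots,D_M$ have modulus at most $1/(2M)$. Put

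$$\sigma=\sum_{i\ge2}\big(\max_j\lambda_j^{(i)}-\min_j\lambda_j^{(i)}\big).$$

Placing $N-1$ entries close to the first one in each of these $M-1$ matrices shows that $\mathbb P(\mathcal G,\sigma\le\rho)\ge c\rho^q$ for $0<\rho\le1$.

Suppose that all $|\nu_a|\le1/2$, and that $k$ of the $\nu_a$ lie in an interval of length $s\le1/4$. The matrix $B$ is within $\sigma/2$ of a scalar. On $\mathcal G$, the matrix $\mathrm{diag}\,\nu-B$ therefore has norm at most $1$ and has $k$ eigenvalues in an interval of length $s+\sigma$. With $d=\beta k(k-1)/2$, this gives

$$g(\mathrm{diag}\,\nu-B)\ge c(s+\sigma)^{-d}\ge c'\int_s^11_{\{\sigma\le\rho\}}\rho^{-d-1}d\rho.$$

Taking expectations, we find

$$\mathcal P(\nu)\ge c\,|\Delta(\nu)|^\beta\int_s^1\rho^{q-d-1}d\rho.\tag{11}$$

Keep the $k$ close eigenvalues in $[-1/8,1/8]$ and integrate the others over $[1/4,1/2]$. The same lower bound follows for $R_k/|\Delta|^\beta$, and it diverges as $s\to0$ if $q\le d$.

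For $k=N$, the condition $q\le d$ reads $M\le1+\beta N/2$. This completes the proof of Theorem 4. ∎

## VI. Conclusions

Two rotated summands with bounded eigenvalue densities already force the full Vandermonde repulsion among any $k$ levels, on all scales and with the correct power of $N$, once $N\ge100k^2$. For regular densities and $N,M\ge2$, the spacing law is anomalous in exactly four cases:

$$(N,M,\beta)=(2,2,1),\ (2,2,2),\ (2,3,2),\ (3,2,2).$$

The first three were found in [1].

Our lower bounds are for fixed $N$, and we have not optimized (2) as $M\to\infty$. For $2<k<N$ we have not found the exact condition for $R_k\le C|\Delta|^\beta$. We conjecture that the necessary condition $q>\beta k(k-1)/2$ is sufficient, as it is for $k=2$ and $k=N$.

## Appendix A: Level spacings for all $N$ and $M$

We prove Theorem 3. By Section V A, we may take the entries uniform on $[-1,1]$.

For the lower bound, use (11) with $k=2$, $\nu_a\in[-1/8,0]$ and $\nu_{a+1}=\nu_a+s$, where $s\le1/8$. Integrate the lower eigenvalues over $[-1/2,-1/4]$ and the higher ones over $[1/4,1/2]$. This gives

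$$p_a(s)\ge cs^\beta\int_s^1\rho^{q-\beta-1}d\rho\ge c'\psi(s).$$

For the upper bound, note that $p_a(s)\le\int_{-M}^MR_2(x,x+s)\,dx$. It suffices to prove

$$R_2(x,x+s)\le C\psi(s)\qquad(|x|\le M,\ 0<s\le1/2).\tag{A1}$$

### 1. From the weights to a nonnegative matrix

Let $V=(v_1,v_2)$ be eigenvectors of $S$ with eigenvalues $x$ and $x+s$. Define

$$\eta=\max_i\max_{j\ne l}\,|\lambda^{(i)}_j-\lambda^{(i)}_l|\,w_{i,\{j,l\}}\le2.$$

A small value of $\eta$ makes every summand almost scalar on the span of $V$.

**Lemma 5.** *Each $A_i$ has an eigenvalue $c_i$ such that $\mathrm{Tr}\,V^*|A_i-c_i|V\le C\eta$.*

*Proof.* Drop the index $i$ and put $y_l=u_l^*V$, so that $w_{jl}=|\det(y_j,y_l)|^2$. Relabel so that $w_{12}$ is maximal. Then $w_{12}\ge\binom N2^{-1}$, and so $|\lambda_1-\lambda_2|\le C\eta$. Expanding $y_l$ in the basis $y_1,y_2$ by Cramer's rule gives $\|y_l\|^2\le C(w_{1l}+w_{2l})$. Therefore

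$$|\lambda_l-\lambda_1|\,\|y_l\|^2\le C\big(|\lambda_l-\lambda_1|w_{1l}+|\lambda_l-\lambda_2|w_{2l}+|\lambda_1-\lambda_2|\big)\le C'\eta.$$

Sum over $l$ and take $c_i=\lambda_1$. ∎

It follows that $|v_a^*Sv_a-\sum_ic_i|\le C\eta$ for $a=1,2$. Hence

$$s\le C\eta,\qquad\Big|x-\sum_ic_i\Big|\le C\eta.\tag{A2}$$

Suppose that the maximum defining $\eta$ is attained at $(i,J)$, and let $u\le2$ be the corresponding gap. Then $\tau_{i,J}=\eta^{1+\beta/2}u^{\beta/2-1}$. When $N=2$ we also have $w_{i,J}=1$, so $u=\eta$. Thus

$$\tau_{i,J}\ge c\eta^b,\qquad b=\begin{cases}\beta,&N=2,\\1+\beta/2,&N\ge3.\end{cases}\tag{A3}$$

For any $(i,J)$ and $x$, and any choice of eigenvalues $c_j$ of $A_j$ for $j\ne i$, put $\bar c=x-\sum_{j\ne i}c_j$ and

$$W=\sum_{l\notin J}|\lambda^{(i)}_l-\bar c|\,u^{(i)}_lu_l^{(i)*}+\sum_{j\ne i}|A_j-c_j|\ \ge0.$$

Let $\Omega_{i,J}(x,\rho)$ be the event that, for some such choice, $W$ has at least two eigenvalues in $[0,\rho]$. This event belongs to $\mathcal F_{i,J}$.

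For the choice given by Lemma 5, (A2) yields $\mathrm{Tr}\,V^*WV\le C\eta$. By the min–max principle, $\Omega_{i,J}(x,C\eta)$ occurs. Rounding $\eta$ up to a power of two and using (A3), we obtain

$$1\le C\sum_{i,J}\ \sum_{s/C\le\rho\le2}\rho^{-b}\,1_{\Omega_{i,J}(x,C\rho)}\,\tau_{i,J},$$

where $\rho$ runs over powers of two. Lemma 4 now gives

$$R_2(x,x+s)\le Cs^\beta\sum_{i,J}\ \sum_{s/C\le\rho\le2}\rho^{-b}\,\mathbb P\big(\Omega_{i,J}(x,C\rho)\big).\tag{A4}$$

### 2. The probability of two small eigenvalues

**Lemma 6.** *For $|x|\le M$, $0<\rho\le1$ and every $\varepsilon>0$,*

$$\mathbb P(\Omega_{i,J}(x,\rho))\le C_\varepsilon\rho^{q-\varepsilon}.$$

*One may take $\varepsilon=0$ if $N=2$ or $(N,M,\beta)=(3,2,2)$.*

*Proof.* Take a union bound over the labels of the $c_j$, and condition on their values. Then $W=\sum\xi_{jl}u^{(j)}_lu_l^{(j)*}$ has $q+N-2$ terms. The $\xi_{jl}\ge0$ are bounded, independent, and have densities at most $1$. They are also independent of the $U_j$.

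Let $Q$ be an independent uniformly random projection of rank $2/\beta$, that is, onto a real plane or a complex line. Its range lies within angle $\sqrt\rho$ of a given two-dimensional subspace with probability at least $c\rho^{N-2}$, because the real codimension is $2(N-2)$ in both cases. Since $\|W\|\le C$,

$$\mathbb P(W\text{ has two eigenvalues}\le\rho)\le C\rho^{-(N-2)}\,\mathbb P(\mathrm{Tr}\,QW\le C\rho).$$

The last event forces $\xi_{jl}\|Qu^{(j)}_l\|^2\le C\rho$ for every term. Integrate the $\xi_{jl}$ and use $\min\{1,y\}\le y^\theta$ for $0<\theta<1$. This gives

$$\mathbb P(\mathrm{Tr}\,QW\le C\rho)\le C\rho^{\theta(q+N-2)}\Big(\mathbb E\prod_{l=1}^N\|Qu_l\|^{-2\theta}\Big)^M,$$

where $(u_l)$ is a Haar basis.

The expectation is finite. Indeed, the $\|Qu_l\|$ have the joint law of the row norms of $G(G^*G)^{-1/2}$, where $G$ is a real or complex $N\times(2/\beta)$ Gaussian matrix. This frame is independent of $G^*G$, and under this identification the rows of $G$ satisfy $\|G_l\|\le\|G\|\,\|Qu_l\|$. Hence

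$$\mathbb E\|G\|^{-2\theta N}\cdot\mathbb E\prod_l\|Qu_l\|^{-2\theta}\le\prod_l\mathbb E\|G_l\|^{-2\theta}<\infty,$$

since each $G_l$ has two real components. Taking $\theta$ close to $1$ proves the general bound.

If $N=2$, the event means $\|W\|\le\rho$. This forces all $q$ coefficients to be at most $\rho$, which has probability at most $\rho^q$.

If $(N,M,\beta)=(3,2,2)$, then

$$W=\xi uu^*+\xi'u'u'^*+\xi''u''u''^*,$$

with $u'\perp u''$ and $u$ independent of both. The event says that the second largest eigenvalue of $W$ is at most $\rho$. So one of $\xi',\xi''$ is at most $\rho$, say $\xi''$. The second largest eigenvalue of $uu^*+u'u'^*$ is $1-|u^*u'|$, so we must also have

$$\min\{\xi,\xi'\}\,(1-|u^*u'|)\le\rho.$$

The probability is at most $C\rho^2\,\mathbb E(1-|u^*u'|)^{-1}$. This expectation is finite because $|u^*u'|^2$ has density $2(1-y)$ on $[0,1]$. ∎

### 3. Summation over scales

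If $N=2$ or $(N,M,\beta)=(3,2,2)$, then $b=\beta$ and Lemma 6 holds with $\varepsilon=0$. The right side of (A4) is at most

$$Cs^\beta\sum_{s/C\le\rho\le2}\rho^{q-\beta}\le C'\psi(s).$$

In all other cases $N\ge3$, and either $\beta=1$ with $q\ge2$, or $\beta=2$ with $q\ge3$. Then $q>b$. For small $\varepsilon$ the sum in (A4) is bounded uniformly in $s$, so $R_2(x,x+s)\le Cs^\beta=C\psi(s)$. This proves (A1) and Theorem 3. ∎
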